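# Optimal Bidding Strategy for Brand Advertising with an Unknown Forgetting Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a brand advertisement depends on how quickly users forget it. Maehara, Narita, Baba, and Kawabata expressed this value through a forgetting curve and gave a bidding algorithm that takes the curve as input. However, the curve is measured by surveys, and it may be unavailable when the bids are placed.

In this study, we determine what can be guaranteed without it. We assume that all users share one non-increasing curve, that each user produces at most one impression in each of $T$ time slots, that prices lie in $[1,\theta]$ with $\ln\ln(e\theta)=o(\ln T)$, and that the budget is large. The best competitive ratio that holds for all curves simultaneously is
$$(1+o(1))\,\frac{M}{2\ln^2 M},\qquad M=(1+\ln\theta)\ln^2T .$$
A deterministic algorithm built from frequency caps attains this ratio. No randomized algorithm does better, even if the curve is known to be a power law with a given exponent $\gamma>1$.

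For fixed $\theta$, we also show that the optimal ratio for a known curve is $(1+o(1))(1+\ln\theta)\ln T/\ln\ln T$ in the worst case over curves. Thus, not knowing the curve squares the dependence on $T$.

## 1 Introduction

**Background and Motivation** A brand advertiser buys impressions in order to be remembered. [Maehara *et al.*, 2018] turned this goal into an online problem. Each impression leaves a memory that fades along a *forgetting curve*, and the advertiser maximizes the time integral of the number of users who recall the advertisement. This objective is monotone submodular. If prices are at most an $\epsilon$ fraction of the budget and all marginal values per unit price lie in $[L,U]$, their algorithm has competitive ratio $(1+\kappa+O(\epsilon))\ln(eU/L)$, where $\kappa$ is the curvature. [Sadeghi *et al.*, 2019] improved this to $1+\kappa+\ln(U/L)$ for the fractional problem.

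These guarantees have two limitations. First, the algorithms evaluate marginal values, so they need the forgetting curve. An auction reveals nothing about what a user remembers; in the campaign studied by Maehara *et al.*, the curve was fitted to a survey taken after the campaign had ended. Second, repeated impressions saturate a user's memory, so $L$ can be tiny or zero. For example, if recall is perfect for two time slots and then stops, the middle one of three consecutive impressions has marginal value zero, and both bounds are infinite.

We therefore ask how far the guarantee can be extended when both assumptions are dropped. The bidder must then buy a single set of impressions that is good for whichever curve is measured later.

**Contributions** We consider a non-increasing curve common to all users, $T$ time slots with at most one impression per user and slot, prices in $[1,\theta]$, and a large budget. Write
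$$h=1+\ln\theta,\qquad M=h\ln^2T .$$
In all asymptotic statements, $T\to\infty$ and $\theta=\theta(T)$ satisfies $\ln h=o(\ln T)$. This allows every price range polynomial in $T$. We obtain the following results.

- We give a deterministic algorithm whose ratio is at most $(1+o(1))M/(2\ln^2M)$ for all curves at once. It only needs to learn whether each bid won, and it works under both first and second price payments (Section 3).
- We prove a matching lower bound, including the leading constant. It holds for randomized algorithms that see each price before bidding and know that the curve is $\lambda(1+\beta t)^{-\gamma}$ for a fixed $\gamma>1$. Hence two unknown scale parameters are asymptotically as costly as an entirely unknown curve (Section 4.1).
- For comparison, we bound the optimal ratio for a known curve, in the worst case over curves and with no assumption on $L$. The bounds match asymptotically for fixed $\theta$ (Sections 3.3 and 4.2).

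Table 1 shows two special cases.

| Price range | Known curve (worst case) | Unknown curve |
|---|---|---|
| $\theta$ fixed | $h\,\dfrac{\ln T}{\ln\ln T}$ | $\dfrac h8\left(\dfrac{\ln T}{\ln\ln T}\right)^2$ |
| $\theta=T$ | between $\ln T$ and $2\ln T$ | $\dfrac{\ln^3T}{18(\ln\ln T)^2}$ |

Table 1: Optimal competitive ratios, up to factors $1+o(1)$.

## 2 Problem Formulation

### 2.1 General Framework

A finite sequence $V$ of impressions arrives in order of time. Impression $j$ has a time $t_j\in\{0,\dots,T-1\}$, a user $u_j$, and a price $c_j\in[1,\theta]$. No two impressions have both the same time and the same user. The sequence is fixed in advance and hidden from the advertiser, who knows $T$, $\theta$, and the budget $B$.

After seeing $t_j$ and $u_j$, the advertiser bids, and wins if the bid is at least $c_j$. The payment is $c_j$ under the second price mechanism, which is our default, and is the bid itself under the first price mechanism. The total payment must not exceed $B$.

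For $X\subseteq V$, let $c(X)=\sum_{j\in X}c_j$, and let $X_u$ be the impressions of user $u$ in $X$. We write $i\prec j$, and call $i$ a *predecessor* of $j$, if $u_i=u_j$ and $t_i<t_j$.

### 2.2 Objective Function

A *curve* is a function $p:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0)$, is non-increasing on $[0,\infty)$, and has finite positive *area* $\int p$. The objective of [Maehara *et al.*, 2018], with one curve for all users as in their experiments, is
$$f_p(X)=\sum_u\int_{-\infty}^{\infty}\Big(1-\prod_{j\in X_u}\big(1-p(t-t_j)\big)\Big)\,dt. \tag{2.1}$$
By their Proposition 1, $f_p$ is monotone and submodular. In particular, it is subadditive.

Let $\mathcal P$ be a family of curves. An algorithm, which may depend on $\mathcal P$, is *$R$-competitive on $\mathcal P$* if on every input the set $X$ that it wins satisfies
$$\max_{c(O)\le B}f_p(O)\le R\cdot\mathbb E f_p(X)\qquad\text{for all }p\in\mathcal P. \tag{2.2}$$
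Let $R(\mathcal P)$ be the limit superior, as $B\to\infty$, of the infimum of such $R$ over randomized algorithms. We study
$$R_{\rm unknown}=R(\text{all curves}),\qquad R_{\rm known}=\sup_pR(\{p\}).$$

### 2.3 Properties of the Objective Function

A *frequency cap* is a pair $(m,\tau)$ with an integer $m\ge1$ and a real $\tau>0$. Given a set $S$, the cap *admits* $j$ if $S$ contains fewer than $m$ impressions of $u_j$ with times in $(t_j-\tau,t_j)$. The set $S$ *obeys* the cap if each of its members is admitted. Two caps are *equivalent* if they admit the same impressions for every $S$. Note that every cap with $m\ge\min\{\tau,T\}$ admits everything, and that for a fixed $m$ all windows $\tau\ge T$ give equivalent caps.

We use three estimates throughout. For a set of reals, $|\cdot|$ denotes its measure.

**Proposition 1.** Let $p$ be a curve and $S\subseteq V$.

(a) If $q_j\le p$ is a curve of area $a_j$ for each $j\in S$, then
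$$f_p(S)\ge\sum_{j\in S}a_j-\sum_{i,j\in S:\ i\prec j}q_i(t_j-t_i)\,a_j .$$

(b) If $S$ obeys $(m,\tau)$ and $q\le p$ is a curve of area $a$, then
$$f_p(S)\ge\big(1-(m-1)q(0)-ma/\tau\big)\,a|S| .$$

(c) For any numbers $\sigma_j\ge0$,
$$f_p(S)\le\sum_u\Big|\bigcup_{j\in S_u}[t_j,t_j+\sigma_j]\Big|+\sum_{j\in S}\int_{\sigma_j}^\infty p .$$
We call these two sums the *cover* and the *tail*.

*Proof.* (a) Replacing the curve of each $j$ by $q_j$ does not increase (2.1). Insert the impressions in order of time. Then $j$ adds $\int q_j(t-t_j)\prod_{i\prec j}(1-q_i(t-t_i))\,dt$. For $t\ge t_j$, the product is at least $1-\sum_{i\prec j}q_i(t_j-t_i)$.

(b) The $k$-th most recent predecessor of $j$ in $S$ is at least $\lfloor k/m\rfloor\tau$ earlier than $j$. Hence
$$\sum_{i\prec j}q(t_j-t_i)\le(m-1)q(0)+m\sum_{k\ge1}q(k\tau)\le(m-1)q(0)+ma/\tau,$$
and (a) applies.

(c) Bound the integrand of (2.1) by $1$ on the union, and by $\sum_{j\in S_u}p(t-t_j)$ outside it. ∎

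## 3 Algorithm

We first give a bidding rule that combines any finite family of caps (Section 3.1). We then choose the family for an unknown curve (Section 3.2) and for a known curve (Section 3.3).

### 3.1 Bidding with Frequency Caps

In Algorithm 1, each cap records the won impressions that it admitted, and it lowers its offer as this record grows.

**Algorithm 1** Bidding with a family $\mathcal C$ of $N$ caps.

1. Set $D=B/(hN)$, $X=\emptyset$, and $S_\alpha=\emptyset$ for all $\alpha\in\mathcal C$.
2. For each arriving impression $j$:
   - Every cap $\alpha$ that admits $j$ given $S_\alpha$ offers $\min\{\theta,\,D/(|S_\alpha|+1)\}$.
   - Bid the largest offer, or $0$ if there is none.
   - If the bid wins, add $j$ to $X$ and to $S_\alpha$ for every $\alpha$ that admitted it.
3. Return $X$.

To analyze the algorithm, fix an integer $Q\ge2$ and $\eta\in(0,1/4]$. For a curve $p$ of area $A$, let
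$$W(y)=\int\min\{p(t),y\}\,dt\qquad(0\le y\le1).$$
This function is continuous, concave, and non-decreasing, with $W(0)=0$ and $W(1)=A$. A cap $(m,\tau)$ *fits* a level $y\in(0,1)$ if
$$(m-1)y\le\eta\le Qmy,\qquad mW(y)\le\eta\tau\le QmW(y). \tag{3.1}$$
We call $\mathcal C$ *adequate* for $p$ if every level is fitted by a cap equivalent to a member of $\mathcal C$.

**Theorem 2.** Algorithm 1 respects the budget under both payment rules. If $\mathcal C$ is adequate for $p$ and $B\ge\theta hN/\eta$, then every $O\subseteq V$ with $c(O)\le B$ satisfies
$$f_p(O)\le\Big(\frac{hN}{1-3\eta}+\frac{19Q}{\eta}\Big)f_p(X).$$

*Proof.* Charge each winning bid to a cap that offered it. The $k$-th member of $S_\alpha$ causes a charge of at most $\min\{\theta,D/k\}$ to $\alpha$. A winning bid is at least $1$, so a charge occurs only when $k\le D$. Thus each cap is charged at most $\int_0^D\min\{\theta,D/x\}\,dx=Dh$, and the total is at most $B$.

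Assume that $V\ne\emptyset$, and let $F=f_p(X)$. Since $D\ge\theta/\eta$, the first impression is won, and $F>0$. Set
$$\psi=\frac{F}{(1-3\eta)D},\qquad w_j=\psi c_j,\qquad J=\{j\in O\setminus X: w_j<A\}.$$
For $j\in J$, choose $y_j\in(0,1)$ with $W(y_j)=w_j$, and put $q_j=\min\{p,y_j\}$. Let $(m_j,\tau_j)$ be a cap that fits $y_j$ and is equivalent to some $\alpha_j\in\mathcal C$.

*Step 1: the cap $\alpha_j$ did not admit $j$.* Suppose that it did, and let $S$ be its record at that moment. The offer was below $c_j\le\theta$, so
$$|S|>D/c_j-1\ge(1-\eta)D/c_j .$$
The set $S$ obeys $(m_j,\tau_j)$. Proposition 1(b) with $q=q_j$, together with (3.1), gives the contradiction
$$F\ge(1-2\eta)w_j|S|>(1-3\eta)\psi D=F .$$

Define $r_j=Qm_jw_j/\eta$. By (3.1), $r_j\ge\tau_j$ and $r_j\ge w_j/y_j$. By Step 1, $X$ contains a group $Y_j$ of exactly $m_j$ impressions of user $u_j$ with times in $(t_j-r_j,t_j)$.

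*Step 2: for every user $u$,*
$$\Big|\bigcup_{j\in J_u}[t_j,t_j+r_j]\Big|\le\frac{18Q}{\eta}f_p(X_u). \tag{3.2}$$
Let $I_j=[t_j-2r_j,\,t_j+r_j]$, and let $I_j^-$ be its left third. Select pairwise disjoint intervals $I_j$, $j\in J_u$, greedily in order of decreasing length, and let $J'$ be the selected indices. The threefold dilations of the selected intervals cover all the intervals. Hence the left side of (3.2) is at most $9\sum_{j\in J'}r_j$.

The groups $Y_j\ (j\in J')$ are disjoint. We apply Proposition 1(a) to their union, giving the curve $q_j$ to every member of $Y_j$. Fix $i\in J'$ and $k\in Y_i$, and consider the subtracted terms for pairs $k\prec k'$.

Pairs with $k'\in Y_i$ contribute at most $(m_i-1)y_iw_i\le\eta w_i$. If $I_j$ lies to the right of $I_i$, then $I_j^-$ lies after $t_k$ and before every time in $Y_j$. Since $q_i$ is non-increasing, pairs with $k'\in Y_j$ contribute at most
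$$\frac{m_jw_j}{r_j}\int_{I_j^-}q_i(t-t_k)\,dt=\frac\eta Q\int_{I_j^-}q_i(t-t_k)\,dt .$$
The intervals $I_j^-$ are disjoint, so these contributions sum to at most $\eta w_i$. Therefore
$$f_p(X_u)\ge(1-2\eta)\sum_{i\in J'}m_iw_i\ge\frac{\eta}{2Q}\sum_{i\in J'}r_i,$$
which proves (3.2).

*Step 3: bounding $f_p(O)$.* Apply Proposition 1(c) to $O\setminus X$, with $\sigma_j=r_j$ for $j\in J$ and $\sigma_j=0$ otherwise. For $j\notin J$, the tail term is $A\le w_j$. For $j\in J$, the inequality $p(t)>y_j$ implies $ty_j\le W(y_j)=w_j$, and hence $t\le r_j$. Thus $p=q_j$ beyond $r_j$, and the tail term is again at most $w_j$. By (3.2),
$$f_p(O)\le F+f_p(O\setminus X)\le F+\frac{18Q}{\eta}F+\psi B .$$
Since $\psi B=hNF/(1-3\eta)$, the theorem follows. ∎

### 3.2 Unknown Forgetting Curve

Let $\ell=\lceil\log_QT\rceil$, and define
$$\mathcal C_Q=\{(1,1)\}\cup\{(Q^a,Q^b): a,b\in\mathbb Z,\ 0\le a<b\le\ell\}. \tag{3.3}$$
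This family has $N=1+\ell(\ell+1)/2$ members and does not depend on the curve.

**Corollary 3.** For $Q=\lceil M/\ln^3M\rceil$ and $B\ge\theta M$, Algorithm 1 with $\mathcal C_Q$ has ratio at most $(1+o(1))M/(2\ln^2M)$ on the family of all curves.

*Proof.* Given $p$ and a level $y$, let $m=Q^a$ be the largest power of $Q$ not exceeding $\max\{1,\eta/y\}$. Let $\tau=Q^b$, with $b\in\mathbb Z$, be the smallest power of $Q$ that is at least $mW(y)/\eta$. Then (3.1) holds. If $a\ge\min\{b,\ell\}$, this cap is equivalent to $(1,1)$. Otherwise, it is equivalent to $(Q^a,Q^{\min\{b,\ell\}})$. Hence $\mathcal C_Q$ is adequate for every curve.

Take $\eta=(\ln M)^{-1/2}$. Since $\ln Q\sim\ln M=o(\ln T)$, we have
$$hN\sim \frac{h\ln^2T}{2\ln^2M}=\frac{M}{2\ln^2M},\qquad \frac Q\eta=O\Big(\frac{M}{\ln^{5/2}M}\Big).$$
Also, $hN/\eta\le M$ for large $T$, so Theorem 2 applies. ∎

### 3.3 Known Forgetting Curve

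When the curve is known, the window of a cap can be computed from its count, so far fewer caps are needed.

**Corollary 4.** We have
$$R_{\rm known}\le\min\Big\{(1+o(1))\frac{h\ln T}{\ln(h\ln T)},\ \ 2+\ln(\theta T)\Big\}.$$

*Proof.* Put $M'=h\ln T$, $Q=\lceil M'/\ln^2M'\rceil$, $\eta=(\ln M')^{-1/2}$, and $\ell=\lceil\log_QT\rceil$. For large $T$, we have $Q\ge1/\eta$.

By concavity of $W$, the cap $(1,A/\eta)$ fits every level $y>\eta$. For each integer $a\ge0$, concavity also shows that the cap
$$\big(Q^a,\ Q^aW(\eta/Q^a)/\eta\big)$$
fits every level in $(\eta/Q^{a+1},\eta/Q^a]$. The caps with $a\ge\ell$ are all equivalent, so $\ell+2$ caps are adequate. Theorem 2 now gives the first bound.

The second bound follows from the threshold method of [Zhou *et al.*, 2008; Maehara *et al.*, 2018] with an artificial value of $L$. Let $L=A/(\theta T)$, $\Lambda=\ln(e\theta T)$, $\epsilon=\theta/B$, and
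$$\Psi(z)=L\max\{1,e^{\Lambda z/(1-\epsilon)-1}\}.$$
Bid the marginal value of each impression divided by $\Psi(c(X)/B)$. The budget is respected because $\Psi(z)>A$ for $z>1-\epsilon$. If $z$ is the final fraction spent, submodularity gives $f_p(O)\le f_p(X)+\Psi(z)c(O)$.

If $\Psi(z)=L$, the first impression of every user was won. With $n$ users, we get $Lc(O)\le L\theta Tn=An\le f_p(X)$. Otherwise,
$$f_p(X)\ge e^{-\Lambda\epsilon/(1-\epsilon)}B\int_0^z\Psi=e^{-\Lambda\epsilon/(1-\epsilon)}(1-\epsilon)\frac{B\Psi(z)}{\Lambda}.$$
In both cases, the ratio is at most $1+\Lambda$ in the limit $B\to\infty$. ∎

## 4 Lower Bounds

The bounds in this section hold for randomized algorithms that see $c_j$ before deciding and pay only $c_j$. Hence they apply to both payment rules.

Fix an integer $\nu\ge3$, put $\zeta=2^{1/\nu}$, and let $B\ge\nu\theta T$. We will use
$$1/\zeta\ge1-1/\nu,\qquad 1-1/\zeta\ge(\ln\zeta)/\zeta. \tag{4.1}$$

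Our inputs consist of *stages* that occupy consecutive ranges of time slots. A stage $s$ has a single price $c$. It brings new users who all have the same pattern of impressions, as many as a budget of $B$ can pay for in full. One user costs at most $\theta T$, so the stage has between $(1-1/\nu)B/c$ and $B/c$ impressions. The objective is additive over stages.

Fix an $R$-competitive algorithm, and let $x_s$ be the expected fraction of the budget that it spends in stage $s$. Then $\sum_sx_s\le1$, and the algorithm buys $x_sB/c$ impressions of stage $s$ in expectation. The input could end after any stage, so (2.2) holds for each such prefix with the same numbers $x_s$.

The following is the usual summation behind lower bounds for online knapsack [Zhou *et al.*, 2008].

**Lemma 5.** Let $0<Z_1<\dots<Z_n$ and $\mu\in\mathbb R$. If $\sum_{i\le k}x_iZ_i\ge\mu Z_k$ for all $k$, then
$$\sum_ix_i\ge\mu\Big(1+\sum_{k=2}^n(1-Z_{k-1}/Z_k)\Big).$$

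*Proof.* Multiply the $k$-th inequality by $1/Z_k-1/Z_{k+1}$, where $1/Z_{n+1}=0$, and add. ∎

### 4.1 Unknown Forgetting Curve

Fix a curve $p_0$ of area $A_0$ such that, for some $\delta>0$,
$$\int_s^\infty p_0\le A_0s^{-\delta}\qquad\text{for all }s\ge1. \tag{4.2}$$
This holds for $e^{-t}$ with $\delta=1$. It also holds for Wickelgren's power law $(1+t)^{-\gamma}$ with $\delta=\gamma-1$, for every $\gamma>1$; this includes the exponent $1.3$ fitted by Maehara *et al.* Let $\mathcal P(p_0)$ be the family of curves $\lambda p_0(\beta t)$ with $\lambda,\beta\in(0,1]$.

**Theorem 6.** For every fixed $p_0$ satisfying (4.2),
$$R(\mathcal P(p_0))\ge(1-o(1))\frac{M}{2\ln^2M}.$$

The idea is that a user who appears in periodic bursts has three relevant costs: per impression, per burst, and per unit of time. We vary these costs over a three-dimensional grid. The order is chosen so that every earlier grid point is more expensive than the current one in at least one respect. Under a curve tuned to the current point, earlier purchases then have little value.

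*Proof.* Constants below may depend on $\nu$ and $p_0$. We let $T\to\infty$ first and $\nu\to\infty$ last.

*Step 1: construction.* Put $G=2^\nu$ and $H=2^{\nu^2}$. For $i\ge0$, *band* $i$ consists of the powers of $\zeta$ in $[H^i,H^{i+1}/G)\cap[1,\theta]$. Let $P$ be the union of the bands. They retain the first $\nu^3-\nu^2$ powers in each block of $\nu^3$, so
$$(1-1/\nu)\log_\zeta\theta\le|P|=O(h).$$

Let $Q$ be the smallest power of $H$ that is at least $M$, and let $\ell$ be the largest integer with $|P|\,Q\,(H^4Q)^\ell\le T$. Define
$$K=\ell(\ell+1)/2,\qquad E=QH^{3\ell},\qquad\Delta=EQ^\ell .$$
Since $\ln M=o(\ln T)$, we have $\ell\sim\ln T/\ln M$. Consequently,
$$Kh\sim\frac{M}{2\ln^2M}=o(Q). \tag{4.3}$$

A *cell* is a vector $v\in\mathbb Z^3$ such that $v_1$ indexes a nonempty band and
$$Q^{v_3}<H^{v_1}\le Q^{v_2},\qquad v_2-v_3\le\ell. \tag{4.4}$$
For a fixed $v_1$ and each $l\in\{1,\dots,\ell\}$, exactly $l$ cells have $v_2-v_3=l$. Thus each nonempty band has $K$ cells. Set
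$$m_v=Q^{v_2}/H^{v_1},\qquad\tau_v=EQ^{v_2-v_3}.$$
These are positive integers, $m_v\le\tau_v$, and $\tau_v$ divides $\Delta$.

Cell $v$ has one stage $(v,c)$ for each price $c$ in band $v_1$, in decreasing order of price. A stage lasts $\Delta$ slots, divided into periods of length $\tau_v$. Each of its users has an impression in each of the first $m_v$ slots of every period; we call these $m_v$ impressions a *burst*.

The cells are presented in non-increasing order of $v_1+v_2+v_3$. Since $K\le H^\ell$, the whole input takes $K|P|\Delta\le T$ slots.

We record two properties of this order. Suppose that $v'$ precedes $v$, and let
$$d=d(v',v)=\max_k(v'_k-v_k).$$

1. We have $d\ge1$, and every coordinate of $v'-v$ lies in $[-2d,d]$. Hence, given $d$ and either one of the two cells, there are at most $64d^3$ choices for the other.
2. We have $v_1'\ge v_1-2\ell$. Indeed, by (4.4), the coordinate sum of any cell $v$ differs from $(1+2\log_QH)v_1$ by at most $\ell$.

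*Step 2: the test curve.* Suppose that the input ends after stage $(v,c)$. We evaluate it with the curve
$$p_v(t)=\frac{p_0(t/\tau_v)}{\nu(1+A_0)m_v},\qquad\text{whose area is}\quad A_v=\frac{A_0\tau_v}{\nu(1+A_0)m_v}.$$
Let $Z=A_vB/c$. The last stage is affordable and obeys $(m_v,\tau_v)$. By Proposition 1(b), the optimum is at least $(1-1/\nu)^2Z$.

Also let $\Phi=BEQ^{-v_3}$. Since $m_vc\le HQ^{v_2}$, we have
$$\Phi\le\frac{\nu H(1+A_0)}{A_0}\,Z=O(Z). \tag{4.5}$$

*Step 3: the value of earlier cells.* Let $s'=(v',c')$ be a stage of a cell that precedes $v$, and let $d=d(v',v)$. We claim that the expected value, under $p_v$, of the impressions bought in $s'$ is at most
$$x_{s'}G^{-d}Z+2\Phi\big(H^{4/\delta}/Q\big)^d+B/c'. \tag{4.6}$$

Suppose first that $v_1'-v_1=d$. The gaps between bands give $c'/c\ge GH^{d-1}\ge G^d$. Each impression is worth at most $A_v$, so the first term of (4.6) is already an upper bound.

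Otherwise, apply Proposition 1(c) with every $\sigma_j$ equal to $\sigma=\tau_vH^{4d/\delta}$. By Property 1, $c/c'\le H^{2d+1}\le H^{3d}$. By (4.2), the expected tail is at most
$$A_vH^{-4d}\,x_{s'}B/c'\le x_{s'}H^{-d}Z\le x_{s'}G^{-d}Z .$$
For the cover, there are two cases.

- If $v_2'-v_2=d$, we count bursts. A burst costs at least $Q^{v_2'}$ and covers a length of at most $m_{v'}+\sigma$. The stage has at most $B/c'$ impressions, so the cover is at most
$$B/c'+\sigma BQ^{-v_2'}=B/c'+\Phi(H^{4/\delta}/Q)^d.$$
- If $v_3'-v_3=d$, we count users. A user costs at least $\Delta Q^{v_3'}/E$ and covers a length of at most $\Delta+\sigma\le2\Delta H^{4d/\delta}$. The cover is therefore at most $2\Phi(H^{4/\delta}/Q)^d$.

This proves (4.6).

We now sum over all stages of earlier cells. Each cell has at most $\nu^3$ stages. By Property 1 and $Q\to\infty$, the second terms of (4.6) sum to at most
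$$128\nu^3\Phi\sum_{d\ge1}d^3(H^{4/\delta}/Q)^d=O(\Phi/Q).$$
By Property 2 and (4.4), the third terms sum to at most
$$\nu^3KB\sum_{i\ge v_1-2\ell}H^{-i}\le2\nu^3BH^{3\ell}H^{-v_1}\le2\nu^3\Phi/Q .$$

*Step 4: summation.* Let $x_v=\sum_cx_{(v,c)}$, and let
$$\xi_v=\sum_{v'\text{ before }v}x_{v'}G^{-d(v',v)}.$$
A stage $(v,c')$ of the current cell contributes at most $x_{(v,c')}Zc/c'$. Combining Steps 2 and 3 with (2.2), and dividing by $Z$, we obtain
$$\sum_{c'\ge c}x_{(v,c')}\frac{c}{c'}\ \ge\ \mu_v:=\frac{(1-1/\nu)^2}{R}-\xi_v-\frac CQ \tag{4.7}$$
for every stage $(v,c)$, where $C$ depends only on $\nu$ and $p_0$.

If cell $v$ has $n_v$ stages, Lemma 5 applied to the reciprocals of its prices gives $x_v\ge\omega_v\mu_v$, where
$$\omega_v=1/\zeta+n_v(1-1/\zeta)\le\nu^3 .$$
By (4.1),
$$\sum_v\omega_v\ge K\big(1/\zeta+|P|(1-1/\zeta)\big)\ge(1-1/\nu)^2Kh .$$
By Property 1 and $\sum_vx_v\le1$,
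$$\sum_v\omega_v\xi_v\le\varepsilon_\nu:=64\nu^3\sum_{d\ge1}d^32^{-\nu d}.$$
Summing $x_v\ge\omega_v\mu_v$ over all cells therefore yields
$$\frac{(1-1/\nu)^2}{R}\le\frac{1+\varepsilon_\nu}{(1-1/\nu)^2Kh}+\frac CQ .$$
By (4.3), the last term is $o(1/(Kh))$. Since $\varepsilon_\nu\to0$ as $\nu\to\infty$, the theorem follows. ∎

Together with Corollary 3, this determines the optimal ratio.

**Corollary 7.** For every fixed $p_0$ satisfying (4.2), both $R(\mathcal P(p_0))$ and $R_{\rm unknown}$ equal $(1+o(1))M/(2\ln^2M)$. ∎

### 4.2 Known Forgetting Curve

**Theorem 8.** We have
$$R_{\rm known}\ge(1-o(1))\frac{h\ln T}{\ln(\theta\ln T)}.$$
In particular, for fixed $\theta$, $R_{\rm known}=(1+o(1))\,h\ln T/\ln\ln T$.

*Proof.* Let $n=O(h)$ be the number of powers of $\zeta$ in $[1,\theta]$. Put
$$Q=h\ln T,\qquad\Xi=\nu\theta,\qquad\Gamma=\lceil\Xi Q\rceil,$$
and let $\ell$ be the largest integer with $2n\Gamma^\ell\le T$. Since $\ln\Gamma\sim\ln(\theta\ln T)$,
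$$\ell+1\ge(1-o(1))\frac{\ln T}{\ln(\theta\ln T)},\qquad n(\ell+1)=o(Q). \tag{4.8}$$

For $0\le a\le\ell$, let $q_a$ be the curve with constant height $1/(\nu\Gamma^a)$ on $[0,\tau_a]$ and zero elsewhere, where $\tau_a=T(\Gamma/\Xi)^a$. Its area is $A_a=T/(\nu\Xi^a)$. The known curve is the staircase $p=\max_aq_a$.

The input has phases $a=\ell,\ell-1,\dots,0$. Phase $a$ has one stage for each of the $n$ prices, in decreasing order. In such a stage, each user has $\Gamma^a$ impressions in consecutive slots. The input fits in $2n\Gamma^\ell\le T$ slots.

For a stage $s=(a,c)$, let $Z_s=A_aB/c$. This number grows by a factor of $\zeta$ between stages of one phase, and by a factor of at least $\nu$ between phases. By Proposition 1(a) with the curve $q_a$, the whole stage is worth at least $(1-1/\nu)^2Z_s$.

To bound the algorithm's value in $s$, apply Proposition 1(c) with $\sigma_j=\tau_{a-1}$, or with $\sigma_j=0$ if $a=0$. The tail per impression is at most $\sum_{b\ge a}A_b\le A_a/(1-1/\nu)$. The cover is zero for $a=0$. For $a\ge1$, we have $\Gamma^a\le T\le\tau_{a-1}$, so the cover is at most
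$$\frac{B}{c\Gamma^a}\cdot2\tau_{a-1}\le\frac{2\nu}{Q}Z_s .$$
Thus the expected value obtained in $s$ is at most $x_s'Z_s$, where
$$x_s'=\frac{x_s}{1-1/\nu}+\frac{2\nu}Q.$$

Apply Lemma 5 to the numbers $x'_s$ over all stages, with $\mu=(1-1/\nu)^2/R$. By (4.1) and $n\ge\log_\zeta\theta$, each phase contributes at least
$$(1-1/\nu)+(n-1)(1-1/\zeta)\ge(1-2/\nu)h$$
to the bracket in the lemma. Using (4.8), we conclude that
$$\frac{1}{1-1/\nu}+o(1)\ge\sum_sx_s'\ge\frac{(1-1/\nu)^2(1-2/\nu)\,h(\ell+1)}{R}.$$
Letting $T\to\infty$ and then $\nu\to\infty$ proves the lower bound. For fixed $\theta$, it matches Corollary 4. ∎

## 5 Related Work

**Bid Optimization Problem** The closest work is [Maehara *et al.*, 2018], from which we take the objective. Their algorithm extends that of [Zhou *et al.*, 2008], who obtained the optimal ratio $\ln(eU/L)$ for linear objectives and small prices. [Sadeghi *et al.*, 2019] treated continuous submodular objectives. The results for submodular objectives cover more general functions than ours, but they require marginal values and a positive $L$.

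The factor $h$ in our bounds is the one found by Zhou *et al.* The offers $D/k$ are their threshold written in terms of a count, and they resemble the proportional shares of [Singer, 2010]. Frequency caps were studied as given constraints by [Buchbinder *et al.*, 2014]. Describing a stream by a burst size and a rate is standard in network calculus [Cruz, 1991].

**Simultaneous Optimization** One solution can approximate many concave objectives at once, both offline [Goel and Meyerson, 2006] and online [Goel *et al.*, 2001; Barman *et al.*, 2022]. Dividing a resource among geometrically spaced guesses is a familiar technique in this area. The objectives there are symmetric functions of the agents' totals, whereas (2.1) depends on the timing of each user's impressions.

[Cohen and Strauss, 2006] showed that sliding windows suffice to estimate sums under any decay function. Theorem 2 has a similar spirit, although our objective is nonlinear in the curve and the impressions must be selected irrevocably. The grid spacing $Q$ enters its bound only additively. This is what allows a very coarse grid and a sharp constant.

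**Forgetting Curves** The power law is due to [Wickelgren, 1974]. [Fikioris *et al.*, 2024] studied budgeted auctions with random prices in which a win is worth a concave function of the time since the previous win. [Darmasubramanian *et al.*, 2025] computed near-optimal offline schedules under exponential decay. In both works, the function that describes the effect of time is given to the algorithm.

## 6 Conclusion

We determined, with its leading constant, the optimal competitive ratio for brand advertising with a large budget and an unknown non-increasing curve common to all users. Frequency caps attain it, and knowing that the curve is a power law with a given exponent does not improve it asymptotically.

Several questions remain. First, our bounds for a known curve do not match in the constant for every growing $\theta$, and the hard curve in Theorem 8 depends on $T$ and $\theta$. A fixed power law may admit a smaller ratio. Second, Theorem 6 uses values of $\lambda$ and $\beta$ spread over ranges polynomial in $T$. It would be useful to know the optimal ratio when a pilot survey narrows these ranges. Finally, our results are asymptotic and concern the worst case, so the performance of Algorithm 1 on real bidding logs remains to be tested.

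## References

[Barman *et al.*, 2022] S. Barman, A. Khan, and A. Maiti. Universal and tight online algorithms for generalized-mean welfare. In *AAAI*, 2022.

[Buchbinder *et al.*, 2014] N. Buchbinder, M. Feldman, A. Ghosh, and J. Naor. Frequency capping in online advertising. *Journal of Scheduling*, 17, 2014.

[Cohen and Strauss, 2006] E. Cohen and M. J. Strauss. Maintaining time-decaying stream aggregates. *Journal of Algorithms*, 59, 2006.

[Cruz, 1991] R. L. Cruz. A calculus for network delay, Part I. *IEEE Transactions on Information Theory*, 37, 1991.

[Darmasubramanian *et al.*, 2025] K. G. Darmasubramanian, A. Pareek, A. Khan, and A. Agarwal. Ads that stick: Near-optimal ad optimization through psychological behavior models. arXiv:2509.20304, 2025.

[Fikioris *et al.*, 2024] G. Fikioris, R. Kleinberg, Y. Kolumbus, R. Kumar, Y. Mansour, and É. Tardos. Learning in budgeted auctions with spacing objectives. arXiv:2411.04843, 2024.

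[Goel and Meyerson, 2006] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.

[Goel *et al.*, 2001] A. Goel, A. Meyerson, and S. Plotkin. Combining fairness with throughput: Online routing with multiple objectives. *Journal of Computer and System Sciences*, 63, 2001.

[Maehara *et al.*, 2018] T. Maehara, A. Narita, J. Baba, and T. Kawabata. Optimal bidding strategy for brand advertising. In *IJCAI*, 2018.

[Sadeghi *et al.*, 2019] O. Sadeghi, R. Eghbali, and M. Fazel. Competitive algorithms for online budget-constrained continuous DR-submodular problems. arXiv:1907.00312, 2019.

[Singer, 2010] Y. Singer. Budget feasible mechanisms. In *FOCS*, 2010.

[Wickelgren, 1974] W. A. Wickelgren. Single-trace fragility theory of memory dynamics. *Memory & Cognition*, 2(4):775–780, 1974.

[Zhou *et al.*, 2008] Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In *Internet and Network Economics*, pages 566–576, 2008.
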